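# CAN A STRUCTURED PRIOR DO ANYTHING THAT LOCAL NOISE CANNOT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic node classifiers use structured priors, flows and latent dynamics to make their predictions dependent across nodes. We prove that, under a stability condition, no local objective can distinguish such a model from one that shares independent noise over a bounded number of hops. Consider any classifier whose Jacobian with respect to its noise has bounded operator norm in mean square, and whose class probabilities are bounded below. On every bounded-degree graph, some decoder that reads independent noise within $r$ hops has *exactly* the same joint label law on all node sets of a given diameter. The radius $r$ does not depend on the size of the graph, the dimension of the noise, or the architecture. The proof first reduces every such model to a node-wise decoder of a well-conditioned Gaussian prior. It then reproduces the edge marginals of any Gaussian prior with condition number $\kappa$ in $\lceil\sqrt{\chi(\kappa-1)/8}\,\rceil$ hops on any $\chi$-colourable graph. A converse shows that, up to approximation, stability characterises what local noise can generate.

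## 1 INTRODUCTION

The labels of neighbouring nodes are dependent, and many models of uncertainty on graphs are designed to express that dependence. They draw from Gaussian Markov random fields (Rue & Held, 2005), transport noise through graph flows (Liu et al., 2019), or integrate latent SDEs (Bergna et al., 2025). In these models the noise at one node can affect predictions far away. A simpler design gives each node independent noise and lets it travel a few hops.

Anonymous (2027) asked whether a structured prior helps. They proved that its correlations are invisible to a node-wise decoder under a separable loss, and that a rank-$k$ spectral prior is within $O(k/n)$ of isotropic noise for such a decoder. They found no published model that meets both architectural hypotheses. They also note that their null experiments cannot tell a useless prior from one that training failed to exploit. On one synthetic task, they observed that a structured prior and neighbour averaging act as substitutes.

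We prove that this substitution holds in general. Our result allows priors of any rank, decoders that read all of the noise, and losses that couple nearby nodes. It holds for every choice of weights that satisfies a stability bound, so it also covers the best such weights.

The two obvious approaches fail. Truncating the receptive field changes the output, because a stable model may depend entirely on distant noise. Cutting the graph into small pieces and sampling them independently destroys a constant fraction of the edge marginals on an expander. We therefore build a different function of different noise that has the same local laws.

The paper has three main results.

1. Every stable classifier with class probabilities bounded below has an exact local replacement (Theorem 3.1).
2. Every well-conditioned Gaussian prior has an exact local replacement of small, explicit radius (Theorem 4.1).
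3. Node-wise decoders of well-conditioned Gaussian priors approximate all bounded-order marginals of all stable generators (Theorem 5.1).

Section 6 gives lower bounds and treats out-of-distribution (OOD) detection.

## 2 RELATED WORK

**Structured Priors on Graphs.** Anonymous (2027, Proposition C.4) extend their certificate to decoders that read several latent rows. That bound is proportional to $k/n$ and to the overlap of the read sets, so it is uninformative at full rank. Polynomial filters (Hammond et al., 2011) and finite-range decompositions (Bauerschmidt, 2013; Schweiger, 2022) localise covariances that are suitable functions of a local operator. Backhausz & Virág (2017) characterise the spectral measures of factors of i.i.d. on transitive graphs. Theorem 4.1 needs no symmetry and no relation between the covariance and the graph.

**Local Sampling and Matrix Completion.** Local samplers for spin systems exploit a Gibbs specification and conditions such as coupling independence (Feng et al., 2017; Liu et al., 2026). They are efficient and target the entire joint law. We target only local marginals, but assume no Gibbs structure and obtain a deterministic radius. Our Gaussian argument uses the duality underlying positive semidefinite completion (Grone et al., 1984; Shu, 2021), with the added requirement that the completion have a local factorisation.

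**Regularity for Gaussian Polynomials.** Kane (2012) and De & Servedio (2014) decompose polynomials into better-behaved inner polynomials. Herry et al. (2024) and Jones (2026) describe the possible limit laws. We borrow from this line the idea of extracting singular directions of coefficient tensors and inducting on the degree. Its finitary statements concern a fixed number of polynomials. We must treat arbitrarily many at once, keep the complexity per node bounded, and control the operator norm of the joint latent covariance.

## 3 WHAT LOCAL NOISE CAN REPRODUCE

### 3.1 Generators and Local Fields

Let $V$ be a finite node set and let $Z\sim\mathcal N(0,I_N)$, with $N$ arbitrary. A *generator* is a locally Lipschitz map $F=(F_v)_{v\in V}:\mathbb R^N\to(\mathbb R^d)^V$, which we identify with the random field $F(Z)$. Its *sensitivity* is

$$\operatorname{sens}(F)=\big(\mathbb E\,\|\nabla F(Z)\|_{\mathrm{op}}^2\big)^{1/2},$$

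where $\nabla F$ is the full Jacobian. A *classifier* is a generator $p$ whose outputs $p_v$ are probability vectors on $C$ classes. Its labels $Y_v\sim p_v(Z)$ are drawn independently given $Z$.

A Lipschitz constant bounds the sensitivity, whatever the receptive field. The definition therefore covers Lipschitz flows and decoders applied to Gaussian priors of bounded covariance. It also covers Lipschitz decoders of strongly log-concave priors, since a density $e^{-U}$ with $U(x)-|x|^2/2$ convex is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000).

Given a graph on $V$, write $B_r(v)$ for the ball of radius $r$. A field is *$r$-local* if it has the form

$$\hat F_v=G_v\big((\xi_u)_{u\in B_r(v)}\big)$$

for measurable maps $G_v$ and independent standard Gaussian vectors $\xi_u$. As in Anonymous (2027), $G_v$ may depend on the node, the whole graph, the features and the weights. Only the movement of noise is restricted.

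For $A\subseteq V$, put $F_A=(F_v)_{v\in A}$. We compare random vectors by

$$\operatorname{dist}(U,U')=\inf\,\mathbb E\min(1,|U-U'|),$$

where the infimum is over couplings. This metrises convergence in law.

### 3.2 Main Results

**Theorem 3.1** (Exact local replacement)**.** *For all $K,\Delta,t,C$ and $\alpha\in(0,1)$ there is an $r$ with the following property. Let $p$ be a $C$-class classifier on a graph of maximum degree at most $\Delta$. Suppose that $\operatorname{sens}(p)\le K$ and that all class probabilities are at least $\alpha/C$. Then some $r$-local label field has exactly the same law as the labels of $p$ on every node set of diameter at most $t$.*

Every objective determined by these marginals takes the same value on the two models. One example is the population pairwise log score $-\sum_{uv}\log\mathbb E[p_u(y_u)p_v(y_v)]$ over edges. Softmax logits in $[-M,M]$ meet the lower bound with $\alpha=e^{-2M}$.

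The next statement covers continuous outputs, such as logits and uncertainty scores. It needs neither a lower bound on probabilities nor a bound on degrees.

**Theorem 3.2** (Approximate local replacement)**.** *For all $K,d,\chi$ and $\varepsilon>0$ there is an $r$ with the following property. For every $\chi$-colourable graph $H$ and every generator $F$ with $\operatorname{sens}(F)\le K$, some $r$-local field $\hat F$ on $H$ satisfies $\operatorname{dist}(F_A,\hat F_A)\le\varepsilon$ for every clique $A$ of $H$.*

To treat sets of diameter at most $t$, let $H$ join all nodes at distance at most $t$.

**Dropout Noise.** Both theorems remain true when the noise consists of independent bits with arbitrary biases. The $i$th column of the Jacobian is then replaced by $F(x^{i\to1})-F(x^{i\to0})$. Appendix C gives the reduction.

## 4 CAN A GAUSSIAN PRIOR BE LOCALISED?

**Theorem 4.1** (Exact Gaussian localisation)**.** *Let $H$ be $\chi$-colourable. Let $W=(W_v)$ be a centred Gaussian field with $W_v\in\mathbb R^m$, whose covariance is positive definite with condition number at most $\kappa$. For every integer $r\ge1$ with*

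$$8r^2\ge\chi(\kappa-1),$$

*some $r$-local field $W'$, linear in its noise, has the same law as $W$ on every clique of $H$.*

The radius is independent of $m$ and of the degrees, and $W'$ is obtained from a semidefinite feasibility problem. The proof applies a Chebyshev polynomial to a dual certificate. That certificate is sparse even when the covariance is dense.

The spectral prior of Anonymous (2027) has covariance eigenvalues $1$ and $(1+\beta\lambda_i)^{-1}$, where the $\lambda_i\le2$ are eigenvalues of the normalised Laplacian. Hence $\kappa\le1+2\beta$ at every rank.

**Corollary 4.2.** *On a $\chi$-colourable graph, that prior has the same edge marginals as a linear field of radius $\lceil\sqrt{\chi\beta}/2\rceil$. For every node-wise decoder, the two priors give the same expected value of any integrable sum of node and edge losses.*

The replacement does not depend on the decoder, so the two expected objectives agree as functions of the decoder weights. At $\beta=1$, two hops suffice on every 16-colourable graph.

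## 5 WHAT A NODE-WISE DECODER CAN EXPRESS

The next theorem involves no graph.

**Theorem 5.1** (Gaussian representation)**.** *For all $K,d,b$ and $\varepsilon>0$ there are $m$ and $\kappa$ with the following property. For every generator $F$ with $\operatorname{sens}(F)\le K$, there are a centred Gaussian field $W$ with $W_v\in\mathbb R^m$ and $I\preceq\operatorname{Cov}(W)\preceq\kappa I$, and polynomial maps $\varphi_v$, such that*

$$\operatorname{dist}\big(F_A,(\varphi_v(W_v))_{v\in A}\big)\le\varepsilon\qquad\text{for every }A\subseteq V\text{ with }|A|\le b.$$

The proof splits each Hermite coefficient into a structured part and a part that can be replaced by fresh Gaussian noise. Two difficulties arise. The extracted variables might be shared by too many nodes, which would make $\kappa$ grow with $|V|$. We prevent this with a norm on tensor families that stays bounded throughout the extraction. Two nodes might also split the same component differently, which would destroy their dependence. We prevent this by moving gradually from one part to the other over many scales.

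Theorem 3.2 follows at once. Apply Theorem 5.1 with $b=\chi$, localise $W$ by Theorem 4.1, and set $\hat F_v=\varphi_v(W'_v)$. The implications can also be reversed.

**Theorem 5.2** (Three equivalent model classes)**.** *Consider a family of $C$-class label laws on graphs of uniformly bounded degree. Say that a model class approximates the family if, for all $t$ and $\varepsilon>0$, it matches each member to total variation $\varepsilon$ on every set of diameter at most $t$, with its parameter bounded uniformly over the family. If one of the following classes approximates the family, then all three do:*

1. *classifiers, with the sensitivity as parameter;*
2. *node-wise functions of a Gaussian field, with the condition number as parameter;*
3. *local fields, with the radius as parameter.*

## 6 WHEN DOES SHARED RANDOMNESS HELP?

**Limits of Local Noise.** Bounding the sensitivity of each node separately is not enough, and the radius in Theorem 4.1 must grow polynomially with $\kappa$.

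**Proposition 6.1.** *(a) On every 10-regular graph of girth greater than $2r+1$, there is a binary classifier such that every $r$-local label field differs from it by more than $0.04$ in total variation on some edge. Each of its maps $p_v$ is 7-Lipschitz, and its class probabilities are at least $0.05$.*

*(b) If $\kappa-1\ge11(r+1)^3$, every sufficiently long cycle carries a Gaussian field of condition number $\kappa$ whose edge marginals no $r$-local field reproduces.*

In (a), all nodes read one shared scalar, as they would read a sampled weight or an ensemble index. The sensitivity is of order $\sqrt{|V|}$.

**Detection.** AUROC compares distant nodes, and Anonymous (2027, Remark C.2) leave it outside their invariance result. For stable scores, radius zero already suffices asymptotically.

**Proposition 6.2.** *Let $s$ be a scalar generator with $\operatorname{sens}(s)\le K$, and let $O$ and $J$ be disjoint sets of anomalous and clean nodes. Break ties by adding independent $\mathcal N(0,\tau^2)$ noise to each score. Replacing the scores by independent ones with the same marginals changes the expected AUROC by at most $K^2/\big(5\tau^2\sqrt{|O||J|}\big)$.*

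## 7 CONCLUSION

For local objectives, stable global generators, well-conditioned structured priors and locally shared noise have the same expressive power. An advantage that persists against every fixed radius requires unbounded sensitivity.

These results concern what a model can represent. The replacement decoders are node-specific, and we do not show that training finds them. The radius in Theorems 3.1 and 3.2 is independent of the graph size, but our proof gives no practical bound on it. For Gaussian priors at fixed $\chi$, the optimal exponent of $\kappa$ lies between $1/3$ and $1/2$, and we have not determined it.

# APPENDIX

## A LOCALISING A GAUSSIAN PRIOR

Matrices in this appendix have $m\times m$ blocks indexed by $V$. Let $\mathcal S$ be the space of symmetric matrices supported on the diagonal blocks and the edges of $H$. Write $M[B]$ for the principal submatrix on a node set $B$.

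**Lemma A.1** (Local positivity)**.** *Let $M\in\mathcal S$ have positive definite diagonal blocks, and suppose that $M[B_r(v)]\succeq0$ for every $v$. Then $M=P-Q$ with $P,Q\succeq0$ and $\operatorname{tr}Q\le\frac{\chi}{8r^2}\operatorname{tr}M$.*

*Proof.* Let $D$ be the block diagonal of $M$, and put $L=D^{-1/2}MD^{-1/2}$. Fix $v$ and let $B=B_r(v)$. Then $L[B]\succeq0$, and its diagonal blocks are identities.

Split a vector on $B$ by colour class as $x=\sum_cx_c$. Each class is an independent set, so $x_c^\top Lx_c=|x_c|^2$. The triangle inequality for the seminorm of $L[B]$ gives

$$(x^\top Lx)^{1/2}\le\sum_c|x_c|\le\sqrt\chi\,|x|.$$

Thus the spectrum of $L[B]$ lies in $[0,\chi]$.

Let $q(z)=\mathsf T_r(1-2z/\chi)$, where $\mathsf T_r$ is the Chebyshev polynomial of degree $r$. Then $|q|\le1$ on $[0,\chi]$. If $x$ is supported at $v$, then $L^jx$ is supported in $B$ for all $j\le r$, so $q(L)x=q(L[B])x$. Hence $(q(L)^2)_{vv}\preceq I$.

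For $y\ge0$, convexity of $\mathsf T_r$ on $[1,\infty)$ and $\mathsf T_r'(1)=r^2$ give

$$q(-y)^2\ge(1+2r^2y/\chi)^2\ge8r^2y/\chi.$$

Split $L=L_+-L_-$ into its positive and negative parts. The last display gives $L_-\preceq\frac{\chi}{8r^2}q(L)^2$, so $(L_-)_{vv}\preceq\frac{\chi}{8r^2}I$ for every $v$.

Take $P=D^{1/2}L_+D^{1/2}$ and $Q=D^{1/2}L_-D^{1/2}$. Then

$$\operatorname{tr}Q=\sum_v\operatorname{tr}\big(D_{vv}(L_-)_{vv}\big)\le\frac{\chi}{8r^2}\operatorname{tr}M.\qquad\square$$

*Proof of Theorem 4.1.* Scale the covariance so that $I\preceq\Sigma\preceq\kappa I$, and let $\pi$ be the orthogonal projection onto $\mathcal S$. Consider the convex cone

$$\mathcal C=\Big\{\pi\Big(\sum_uX_u\Big):X_u\succeq0\text{ is supported on }B_r(u)\times B_r(u)\Big\}.$$

It is closed, because $\pi$ preserves the trace and the trace of the sum bounds every $X_u$.

Suppose that $\pi\Sigma\notin\mathcal C$. Separation gives $M\in\mathcal S$ with $\operatorname{tr}(M\Sigma)<0$ and $M[B_r(u)]\succeq0$ for all $u$. Adding a small positive multiple of $I$ keeps both properties and makes the diagonal blocks definite. Lemma A.1 then gives

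$$\operatorname{tr}(M\Sigma)\ge\operatorname{tr}P-\kappa\operatorname{tr}Q=\operatorname{tr}M-(\kappa-1)\operatorname{tr}Q\ge0,$$

which is a contradiction.

Hence $\pi\Sigma=\pi(\sum_uX_u)$ for some admissible $X_u$. The field $W'=\sum_uX_u^{1/2}\xi_u$ is $r$-local, centred and Gaussian. Its covariance agrees with $\Sigma$ on every clique. □

## B THE GAUSSIAN REPRESENTATION

Tensors are over $\mathbb R^N$ and carry the Euclidean norm. We write $T\otimes_lU$ for the contraction of $l$ pairs of indices, and $\operatorname{Sym}$ for symmetrisation. By Cauchy–Schwarz, any contraction of $T$ with $U$ has norm at most $\|T\|\|U\|$.

For symmetric $T$ of order $k$, let $I_k(T)$ be the associated Hermite polynomial in $Z$. It is linear in $T$, and $I_k(h^{\otimes k})=\mathrm{He}_k(\langle h,Z\rangle)$ for unit $h$. Polynomials of different orders are orthogonal. We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and the following standard identities (Nourdin & Peccati, 2012, Chapter 2):

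$$\mathbb E[I_k(T)I_k(U)]=k!\langle T,U\rangle,\qquad k\,\mathbb E[I_k(T)f]=\mathbb E\langle\nabla I_k(T),\nabla f\rangle,\tag{1}$$

$$I_j(T)I_k(U)=\sum_{l\ge0}l!\binom jl\binom kl I_{j+k-2l}\big(\operatorname{Sym}(T\otimes_lU)\big),\tag{2}$$

$$\langle\nabla I_j(T),\nabla I_k(U)\rangle=\sum_{l\ge1}l\cdot l!\binom jl\binom kl I_{j+k-2l}\big(\operatorname{Sym}(T\otimes_lU)\big).\tag{3}$$

No constant below depends on $N$ or $|V|$.

### B.1 A Norm That Limits Sharing

Let $T=(T_v)_{v\in V}$ be a family of tensors of order $k\ge1$. For a nonempty set $J$ of index positions and a tensor $s$ of order $|J|$, let $T_v[s]_J$ be the contraction of $T_v$ with $s$ in those positions. We omit $J$ when $T_v$ is symmetric. Define the *sharing norm*

$$\|T\|_{\mathrm{sh}}=\max_{J\ne\emptyset}\ \sup_{\|s\|=1}\Big(\sum_v\|T_v[s]_J\|^2\Big)^{1/2}.$$

It dominates every $\|T_v\|$. It is invariant under permuting positions, so symmetrisation does not increase it. Multiplying each $T_v$ by its own scalar in $[-1,1]$ does not increase it either.

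**Lemma B.1** (Closure)**.** *The following bounds hold whenever the resulting tensors have positive order.*

*(a) If $\|U_v\|\le1$ for every $v$, then $\|(T_v[U_v]_J)_v\|_{\mathrm{sh}}\le\|T\|_{\mathrm{sh}}$.*

*(b) For every $l\ge0$, $\|(T_v\otimes_lU_v)_v\|_{\mathrm{sh}}\le\|T\|_{\mathrm{sh}}\|U\|_{\mathrm{sh}}$.*

*Proof.* For (a), contract $T_v$ with the test tensor first. The later contraction with $U_v$ does not increase the norm.

For (b), by symmetry we may assume that the test tensor $s$ meets at least one position of $T_v$. Call the set of these positions $J$. Write $s=\sum_is_i\otimes e_i$, where $(e_i)$ is an orthonormal basis for the remaining positions of $s$. Contracting $T_v$ with $s$ along $J$ gives $\sum_iT_v[s_i]_J\otimes e_i$. The squared norms of these tensors sum over $v$ to at most

$$\|T\|_{\mathrm{sh}}^2\sum_i\|s_i\|^2=\|T\|_{\mathrm{sh}}^2\|s\|^2.$$

What remains is a contraction with $U_v$, which multiplies each norm by at most $\|U_v\|\le\|U\|_{\mathrm{sh}}$. □

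**Lemma B.2** (Sensitivity controls sharing)**.** *Let $F$ be a scalar generator with $\operatorname{sens}(F)\le K$, and expand $F_v=\mathbb EF_v+\sum_{k\ge1}I_k(T_v^k)$. Then $\|T^k\|_{\mathrm{sh}}\le2^{k/2}K$. Truncating $F_v$ at degree $k$ has mean squared error at most $K^2/(k+1)$.*

*Proof.* The truncation bound follows from $\sum_kk\cdot k!\|T_v^k\|^2=\mathbb E|\nabla F_v|^2\le K^2$.

For the norm bound, it suffices to test against a symmetric unit tensor $s$ of order $j\ge1$. Write $Z=(Z'+Z'')/\sqrt2$ with $Z',Z''$ independent standard Gaussians, and put

$$g_v(Z')=\mathbb E\big[F_v(Z)\,I_j(s)(Z'')\mid Z'\big].$$

The Hermite addition formula gives

$$g_v=\sum_{k\ge j}2^{-k/2}\binom kj\,j!\;I_{k-j}(T_v^k[s]).$$

By orthogonality, $\mathbb Eg_v^2\ge2^{-k}j!\,\|T_v^k[s]\|^2$ for each $k\ge j$.

Now fix $Z'$ and a unit vector $a\in\mathbb R^V$. The variable $I_j(s)$ has mean zero and variance $j!$. Cauchy–Schwarz and the Poincaré inequality in $Z''$ give

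$$\langle a,g(Z')\rangle^2\le j!\operatorname{Var}\big(\langle a,F\rangle\mid Z'\big)\le\tfrac12\,j!\;\mathbb E\big[\|\nabla F(Z)\|_{\mathrm{op}}^2\mid Z'\big].$$

Taking the supremum over $a$ and then the expectation yields $\sum_v\mathbb Eg_v^2\le j!K^2/2$. Hence $\sum_v\|T_v^k[s]\|^2\le2^kK^2$. □

### B.2 Splitting All Nodes Consistently

For a symmetric tensor of order $k\ge2$, define

$$\|T\|_\square=\max\langle T,x\otimes y\rangle,$$

where $x,y$ range over unit tensors of positive orders summing to $k$. This is the largest singular value of a proper flattening of $T$. In particular,

$$\|T\otimes_lU\|\le\|T\|_\square\|U\|\qquad(1\le l\le k-1).\tag{4}$$

**Lemma B.3** (Gradual splitting)**.** *For all $k\ge2$ and $L,\delta>0$ there is a $\Lambda$ with the following property. For every symmetric family $T$ of order $k$ with $\|T\|_{\mathrm{sh}}\le L$, there are symmetric families $S$ and $R$ of order $k$ such that:*

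1. *$\|S_v\|,\|R_v\|\le L$ and $\|T_v-S_v\|_\square\le\delta$ for every $v$;*
2. *$|\langle T_u,T_v\rangle-\langle S_u,S_v\rangle-\langle R_u,R_v\rangle|\le\delta$ for all $u,v$;*
3. *$\|R\|_{\mathrm{sh}}\le\Lambda$, and $S_v=\sum_{i\le\Lambda}\operatorname{Sym}(x_v^i\otimes y_v^i)$, where $x^i,y^i$ are symmetric families of positive orders summing to $k$, with sharing norms at most $\Lambda$.*

*Proof.* By scaling, assume $L=1$.

*Extraction.* At each node we maintain an orthonormal list of tensors. Let $Q_v$ be the component of $T_v$ orthogonal to that list, so that initially $Q_v=T_v$. One step at threshold $\eta$ acts on all nodes simultaneously.

If $\|Q_v\|_\square\le\eta$, node $v$ is idle and records zero tensors for this step. Otherwise, choose a maximising pair $x_v,y_v$, with value $\sigma_v>\eta$. These are singular vectors, so

$$x_v=\sigma_v^{-1}Q_v[y_v],\qquad y_v=\sigma_v^{-1}Q_v[x_v],\tag{5}$$

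and both are symmetric. Put $e_v=\operatorname{Sym}(x_v\otimes y_v)$, and let $e_v^\perp$ be its component orthogonal to the current list. Since $\langle Q_v,e_v^\perp\rangle=\sigma_v$ and $\|Q_v\|\le1$, we have $\eta<\|e_v^\perp\|\le1$. Append $f_v=e_v^\perp/\|e_v^\perp\|$ to the list.

An active step lowers $\|Q_v\|^2$ by more than $\eta^2$. After $\lceil\eta^{-2}\rceil$ steps, therefore, $\|Q_v\|_\square\le\eta$ at every node.

*Bounds along the extraction.* Split the families $x,y$ into $k-1$ pairs of families according to the order of $x_v$, with zeros at the other nodes. By (5) and Lemma B.1(a), each has sharing norm at most $\|Q\|_{\mathrm{sh}}/\eta$. Lemma B.1(b) and the Gram–Schmidt formula give

$$\|e\|_{\mathrm{sh}}\le\frac{k\|Q\|_{\mathrm{sh}}^2}{\eta^2},\qquad\|f\|_{\mathrm{sh}}\le\frac1\eta\Big(\|e\|_{\mathrm{sh}}+\sum_{\text{earlier }f'}\|f'\|_{\mathrm{sh}}\Big).$$

The new residual has sharing norm at most $\|Q\|_{\mathrm{sh}}+\|f\|_{\mathrm{sh}}$. By induction, all these norms are bounded in terms of $k$ and the thresholds of the steps taken so far. The same recursion bounds the coefficients that express each $f_v$ through the tensors $e_v$ chosen so far.

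*Scales.* Let $M=\lceil3/\sqrt\delta\rceil$. Run $M$ phases, where phase $i$ consists of $\lceil\eta_i^{-2}\rceil$ steps at a threshold $\eta_i$ chosen below. Let $Q^i$ be the residual after phase $i$, and set

$$Q^0=T,\qquad Q^{M+1}=0,\qquad D^i=Q^{i-1}-Q^i.$$

At each node, $D_v^1,\dots,D_v^{M+1}$ are orthogonal and sum to $T_v$. For $i\le M$, the tensor $D_v^i$ is a combination of the chosen $e_v$. The absolute sum of its coefficients is at most some $c_i\ge1$ that depends only on $\eta_1,\dots,\eta_i$. Choose

$$\eta_1=\delta,\qquad\eta_{i+1}=\min\Big(\eta_i,\ \frac{\delta}{4(M+1)^2c_i}\Big).$$

If $j\ge i+2$, then $\|D_v^j\|_\square\le2\eta_{j-1}\le2\eta_{i+1}$. Thus, for any two nodes,

$$|\langle D_u^i,D_v^j\rangle|\le2c_i\eta_{i+1}\le\frac{\delta}{2(M+1)^2}.\tag{6}$$

*Rotation.* We use slowly varying weights, as in the IMS localisation formula (Cycon et al., 1987). Put $\theta_i=(i-1)\pi/(2M)$ and

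$$S=\sum_{i=1}^{M+1}\cos\theta_i\,D^i,\qquad R=\sum_{i=1}^{M+1}\sin\theta_i\,D^i.$$

Property 3 follows from the bounds above, because $\cos\theta_{M+1}=0$ and the coefficients can be absorbed into the factors.

Orthogonality gives $\|S_v\|,\|R_v\|\le1$. Summation by parts gives $T-S=\sum_{i=1}^M(\cos\theta_i-\cos\theta_{i+1})Q^i$. This is a convex combination of the residuals, which proves property 1.

Finally,

$$\langle T_u,T_v\rangle-\langle S_u,S_v\rangle-\langle R_u,R_v\rangle=\sum_{i,j}\big(1-\cos(\theta_i-\theta_j)\big)\langle D_u^i,D_v^j\rangle.$$

The terms with $i=j$ vanish. By Cauchy–Schwarz, those with $|i-j|=1$ total at most $\pi^2/(4M^2)\le\delta/2$ in absolute value. By (6), the rest total at most $\delta/2$. This proves property 2. □

### B.3 Lowering the Degree

The next lemma adapts the characteristic-function argument of Nualart & Ortiz-Latorre (2008).

**Lemma B.4** (Exchange)**.** *Let $T,S$ be symmetric tensors of order $k\ge2$, and let $P$ be a polynomial in $Z$ of degree less than $k$. If $\|T\|,\|S\|,\|P\|_{L^2}\le B$, then*

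$$\Big|\mathbb Ee^{\mathrm i(P+I_k(T))}-e^{-k!(\|T\|^2-\|S\|^2)/2}\,\mathbb Ee^{\mathrm i(P+I_k(S))}\Big|\le c(k,B)\,\|T-S\|_\square.$$

*Proof.* Put $U=T-S$ and $S_\tau=S+\tau U$ for $\tau\in[0,1]$. Let $X_\tau=P+I_k(S_\tau)$ and $h(\tau)=\mathbb Ee^{\mathrm iX_\tau}$. By (1),

$$h'(\tau)=-\frac1k\,\mathbb E\big[\langle\nabla I_k(U),\nabla X_\tau\rangle\,e^{\mathrm iX_\tau}\big].$$

Expand the inner product by (3). The only term with $l=k$ is the constant $k\cdot k!\langle U,S_\tau\rangle$. By (4), every other term has $L^2$ norm $O_{k,B}(\|U\|_\square)$. Hence

$$h'(\tau)=-k!\langle U,S_\tau\rangle\,h(\tau)+O_{k,B}(\|U\|_\square).$$

The derivative of $h(\tau)e^{k!\|S_\tau\|^2/2}$ is therefore $O_{k,B}(\|U\|_\square)$. Integrating over $[0,1]$ proves the lemma. □

Call $X$ a *$(k,m,L)$-system* if $X_v=(I_{k_i}(T_v^i))_{i\le m}$, where $1\le k_i\le k$ and $\|T^i\|_{\mathrm{sh}}\le L$. A $(1,m,L)$-system is a centred Gaussian field with covariance at most $mL^2I$.

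We also need a continuity principle.

> **(C)** Suppose that $\mathbb E|U|^2\le B$ and that $\psi$ is a polynomial map whose dimensions, degree and coefficients are bounded by $B$. For each $\varepsilon>0$ there is $\varepsilon'(B,\varepsilon)>0$ such that $\operatorname{dist}(U,U')\le\varepsilon'$ implies $\operatorname{dist}(\psi(U),\psi(U'))\le\varepsilon$.

Indeed, Markov's inequality confines a good coupling of $U$ and $U'$ to a fixed ball with high probability, and $\psi$ has a bounded Lipschitz constant on that ball.

**Lemma B.5.** *For all $k,m,L,b$ and $\varepsilon>0$ there is an integer $\Lambda$ with the following property. Every $(k,m,L)$-system $X$ admits a $(1,\Lambda,\Lambda)$-system $W$ and polynomial maps $\varphi_v$, with degrees and coefficients bounded by $\Lambda$, such that $\operatorname{dist}(X_A,(\varphi_v(W_v))_{v\in A})\le\varepsilon$ whenever $|A|\le b$.*

*Proof.* We induct on $k$. The case $k=1$ is immediate after padding with zero coordinates. Let $k\ge2$.

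*Replacing the top degree.* Regard the order-$k$ tensors $T_v^i$ as one family indexed by the pairs $(v,i)$. Its sharing norm is at most $\sqrt m\,L$. Apply Lemma B.3 with an accuracy $\delta$ to be chosen. Let $\Gamma$ be a standard Gaussian tensor of order $k$, independent of $Z$. Form $X'$ from $X$ by replacing each top-degree coordinate $I_k(T_v^i)$ with

$$I_k(S_v^i)+\sqrt{k!}\,\langle R_v^i,\Gamma\rangle.$$

Fix $A$ with $|A|\le b$ and a vector $\lambda$. Let $T_\lambda,S_\lambda,R_\lambda$ be the corresponding linear combinations of tensors. There is a polynomial $P$ of degree less than $k$ such that

$$\mathbb Ee^{\mathrm i\langle\lambda,X_A\rangle}=\mathbb Ee^{\mathrm i(P+I_k(T_\lambda))},\qquad\mathbb Ee^{\mathrm i\langle\lambda,X'_A\rangle}=e^{-k!\|R_\lambda\|^2/2}\,\mathbb Ee^{\mathrm i(P+I_k(S_\lambda))}.$$

Lemma B.3 gives

$$\|T_\lambda-S_\lambda\|_\square\le\|\lambda\|_1\delta,\qquad\big|\|T_\lambda\|^2-\|S_\lambda\|^2-\|R_\lambda\|^2\big|\le\|\lambda\|_1^2\delta.$$

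By Lemma B.4, the two characteristic functions differ by $O_{k,m,L,\|\lambda\|_1}(\delta)$.

The vectors $X_A$ and $X'_A$ have dimension at most $bm$, and their second moments are bounded independently of $\delta$. It follows that some $\delta=\delta(k,m,L,b,\varepsilon)$ forces $\operatorname{dist}(X_A,X'_A)\le\varepsilon/2$ for all systems and all such $A$. Otherwise, take counterexamples with $\delta\to0$. By tightness, both laws converge along a subsequence. The limits have the same characteristic function but lie at distance at least $\varepsilon/2$, which is impossible. Fix such a $\delta$.

*Reducing to degree $k-1$.* For symmetric $x,y$ of orders $j$ and $k-j$, identity (2) writes $I_k(\operatorname{Sym}(x\otimes y))$ as $I_j(x)I_{k-j}(y)$ minus a fixed combination of the terms

$$I_{k-2l}\big(\operatorname{Sym}(x\otimes_ly)\big),\qquad l\ge1.$$

Apply this to the factors in Lemma B.3. The terms of order zero are bounded constants. The other terms have bounded sharing norm by Lemma B.1(b).

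The variables $\langle R_v^i,\Gamma\rangle$ are linear in the enlarged noise $(Z,\Gamma)$. Their coefficient vectors have sharing norm at most $\|R\|_{\mathrm{sh}}$. Enlarging the noise space does not change the other sharing norms.

Thus $X'_v=\psi_v(X''_v)$, where $X''$ is a $(k-1,m'',L'')$-system and $\psi_v$ is a quadratic map. The numbers $m'',L''$ and the coefficients of $\psi_v$ are bounded in terms of $k,m,L,\delta$. Apply the induction hypothesis to $X''$, with the accuracy that (C) requires for an error of $\varepsilon/2$ after applying $(\psi_v)_{v\in A}$. Composing the polynomial maps completes the induction. □

*Proof of Theorem 5.1.* Centre each $F_v$ and truncate it at degree $k$. By Lemma B.2, applied to each of the $d$ coordinates, the error on any set of at most $b$ nodes is at most $K\sqrt{bd/(k+1)}$. Choose $k$ so that this is at most $\varepsilon/3$.

The remaining Hermite components form a $(k,kd,2^{k/2}K)$-system, and the truncation is a fixed linear function of them. Lemma B.5 and (C) represent it to within $\varepsilon/3$ by polynomial maps of a Gaussian field with covariance at most $\Lambda^3I$.

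Add independent $\mathcal N(0,\tau^2)$ noise to each coordinate of that field. By (C), a sufficiently small $\tau(K,d,b,\varepsilon)$ costs at most $\varepsilon/3$. The covariance now lies between $\tau^2I$ and $(\Lambda^3+\tau^2)I$. Rescale the field, and add $\mathbb EF_v$ to $\varphi_v$. □

## C FROM APPROXIMATE TO EXACT

Let $\mathcal A$ be the family of nonempty node sets of diameter at most $t$, and put $b=1+\Delta+\dots+\Delta^t$. Each member of $\mathcal A$ has at most $b$ nodes and meets at most $b2^b$ members. The *$\alpha$-smoothing* of a label field replaces each label, independently with probability $\alpha$, by a uniform one.

**Lemma C.1** (Exact correction)**.** *There is an $\varepsilon=\varepsilon(\alpha,C,b)>0$ with the following property. Suppose that an $r$-local label field $\hat Y$ is within total variation $\varepsilon$ of a label field $Y^0$ on every $A\in\mathcal A$. Then some $\max(r,2t)$-local field has exactly the law of the $\alpha$-smoothing of $Y^0$ on every $A\in\mathcal A$.*

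*Proof.* *Construction.* Independently of $\hat Y$ and of each other, mark each node with probability $\alpha$ and propose each $A\in\mathcal A$ with probability $1/2$. Call $A$ *active* if it is proposed, all its nodes are marked, and no other set meeting it is proposed. Active sets are disjoint. Each $A$ is active with probability $q_A\ge q:=\alpha^b2^{-b2^b}$.

Unmarked nodes keep their label from $\hat Y$. Marked nodes outside the active sets receive independent uniform labels. Each active set $A$ independently receives labels with mass function $C^{-|A|}+g_A$. Here $g_A:[C]^A\to\mathbb R$ is a function, to be chosen, whose sum over any one coordinate is zero.

Store the randomness of each set at one of its nodes. The resulting field is then $\max(r,2t)$-local.

Let $\mu_A^g$ be its law on $A$. If $B\not\subseteq A$, summing over a coordinate in $B\setminus A$ removes $g_B$. So $\mu_A^g$ depends only on the $g_B$ with $B\subseteq A$. Moreover, changing $g_A$ from zero to $h$ adds exactly $q_Ah$ to $\mu_A^g$.

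*Choice of corrections.* Let $\nu_A$ be the target law. Start from $g=0$ and process the sets in order of increasing size. When $A$ is reached, the laws on all its proper subsets are already correct. Hence $\nu_A-\mu_A^g$ sums to zero over each coordinate. Setting

$$g_A=(\nu_A-\mu_A^g)/q_A$$

corrects the law on $A$ and changes none of the earlier ones.

*Nonnegativity.* At $g=0$ the construction is the $\alpha$-smoothing of $\hat Y$, so $\|\nu_A-\mu_A^0\|_1\le2\varepsilon$. Provided the earlier corrections define probability laws, they move $\mu_A$ by at most $\sum_{B\subsetneq A}\|g_B\|_1$ in $\ell_1$. Therefore $\|g_A\|_1\le\gamma_{|A|}$, where

$$\gamma_0=0,\qquad\gamma_j=(2\varepsilon+2^b\gamma_{j-1})/q.$$

Choose $\varepsilon$ so that $\gamma_b\le C^{-b}$. By induction, every $C^{-|A|}+g_A$ is then a probability mass function. □

*Proof of Theorem 3.1.* The classifier $p^0=(p-\alpha/C)/(1-\alpha)$ has sensitivity at most $K/(1-\alpha)$. The labels of $p$ have the law of the $\alpha$-smoothing of its labels $Y^0$.

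Let $H$ join nodes at distance at most $t$. It is $b$-colourable, and its cliques are the members of $\mathcal A$. Apply Theorem 3.2 to $p^0$ on $H$ with accuracy $\varepsilon/\sqrt{bC}$, where $\varepsilon$ comes from Lemma C.1. A radius $r'$ in $H$ is a radius of at most $tr'$ in the original graph.

Project each output onto the probability simplex, which does not increase the error. Call the result $\hat p_v$, and draw a label from it using private noise. On $A\in\mathcal A$, the total variation from $Y^0_A$ is at most

$$\inf\,\mathbb E\min\Big(1,\sum_{v\in A}\|p_v^0-\hat p_v\|_1\Big)\le\sqrt{bC}\,\operatorname{dist}(p_A^0,\hat p_A)\le\varepsilon.$$

Lemma C.1 completes the proof. □

**Independent Bits.** Let $x_i\sim\mathrm{Bernoulli}(\rho_i)$ be independent, with deterministic bits discarded. Let $DF$ be the discrete Jacobian, with columns $D_iF$, and assume that $\mathbb E\|DF(x)\|_{\mathrm{op}}^2\le K^2$.

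Let $\psi_i$ rise linearly from $0$ to $1$ over an interval of length $\delta$, placed so that $\mathbb E\psi_i(Z_i)=\rho_i$. Then $\mathbb E[\psi_i(1-\psi_i)]\le\delta$. Given $Z$, draw the bits independently with means $\psi_i(Z_i)$, and put $\tilde F(Z)=\mathbb E[F(x)\mid Z]$. Since

$$\nabla\tilde F=\mathbb E[DF(x)\mid Z]\,\operatorname{diag}(\psi_i'(Z_i)),$$

we have $\operatorname{sens}(\tilde F)\le K/\delta$.

For any scalar coordinate $f$ of $F$, the variable $D_if(x)$ is independent of $Z_i$. The Efron–Stein inequality, applied conditionally on $Z$, gives

$$\mathbb E(f-\tilde f)^2\le\sum_i\mathbb E[\psi_i(1-\psi_i)]\;\mathbb E(D_if)^2\le\delta K^2.$$

Taking $\delta$ small and applying Theorem 3.2 to $\tilde F$ proves that theorem for $F$. The proof of Theorem 3.1 then applies unchanged.

## D THE CONVERSE, LOWER BOUNDS, AND DETECTION

*Proof of Theorem 5.2.* Use $b$, $\mathcal A$ and $H$ from Appendix C. Theorem 5.1 gives $1\Rightarrow2$, once we project onto the simplex and add one private Gaussian coordinate per node to draw the label. Theorem 4.1 on $H$ gives $2\Rightarrow3$.

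For $3\Rightarrow1$, let $Y$ be $r$-local, and let $\ell$ bound the size of an $r$-ball. We first bound the support of each noise variable, following Rosset et al. (2018). The variable $\xi_u$ affects $Y_A$ only when $A$ meets $B_r(u)$. The laws on these sets $A\in\mathcal A$ form the mean of a bounded function of $\xi_u$ with values in $\mathbb R^M$, where $M=\ell2^bC^b$ suffices. By Carathéodory's theorem, we can replace $\xi_u$ by a variable with at most $M+1$ values without changing this mean.

Do this for each node in turn. We may then write $Y=Y(Z)$, with one scalar Gaussian per node, each read through at most $M$ thresholds.

Let $Z'$ be an independent copy of $Z$, and let $p_v(Z)$ be the conditional law of $Y_v(Z+\sigma Z')$ given $Z$. Each coordinate of $p_v$ is $1/\sigma$-Lipschitz and reads only $B_r(v)$. Hence $p$ is $\sqrt{C\ell}/\sigma$-Lipschitz.

The perturbation crosses any given threshold with probability at most $\sigma$. A label drawn from $p_v(Z)$ therefore differs from $Y_v(Z)$ with probability at most $\ell M\sigma$. Take $\sigma=\varepsilon/(b\ell M)$. □

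*Proof of Proposition 6.1.* We use a finite form of the spectral restriction on local processes studied by Backhausz et al. (2015). Let $\mathsf A$ be the adjacency matrix and $n=|V|$. Suppose that $\lambda$ bounds the largest eigenvalue of every $\mathsf A[B_r(u)]$. Then every real, square-integrable, $r$-local field $Y$ satisfies

$$\operatorname{tr}(\mathsf A\operatorname{Cov}Y)\le\lambda\operatorname{tr}\operatorname{Cov}Y.\tag{7}$$

To see this, reveal the $\xi_u$ one at a time. The martingale increment of $Y$ at step $u$ is supported on $B_r(u)$, so its covariance satisfies (7). These covariances sum to $\operatorname{Cov}Y$.

(a) Use labels $\pm1$. Let $h(z)=0.9\max(-1,\min(1,10z))$, and set $p_v(+1)=(1+h(Z_1))/2$ at every node. The labels have mean zero and edge covariance $\mathbb Eh^2>0.7$.

Every $r$-ball induces a tree of degree at most 10, so we may take $\lambda=2\sqrt9=6$. By (7), any $r$-local label field has covariance at most $0.6$ on some edge. Total variation at most $0.04$ on that edge would force a covariance above $0.7-0.08-0.08^2>0.6$.

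(b) Put $\omega=\pi/(2r+2)$. On a long cycle the balls are paths on $2r+1$ nodes, so we may take $\lambda=2\cos\omega$. Let $\Pi$ project onto the Fourier modes with frequency in $[-\omega/2,\omega/2]$, and set $\Sigma=I+(\kappa-1)\Pi$.

These modes form a fraction $\omega/(2\pi)+o(1)$ of all modes. On each of them, $\mathsf A-\lambda I$ has eigenvalue at least $2\cos(\omega/2)-2\cos\omega\ge3\omega^2/\pi^2$. Therefore

$$\frac1n\operatorname{tr}\big((\mathsf A-\lambda I)\Sigma\big)\ge-2+\frac{3(\kappa-1)}{16(r+1)^3}-o(1)>0$$

for large $n$. An $r$-local field with these edge marginals would contradict (7). □

*Proof of Proposition 6.2.* Let $\phi_\tau$ and $\Phi_\tau$ be the density and distribution function of $\mathcal N(0,\tau^2)$. Put

$$f(\theta)=\frac1{|O|}\sum_{u\in O}\phi_\tau(\theta-s_u),\qquad g(\theta)=\frac1{|J|}\sum_{v\in J}\Phi_\tau(\theta-s_v).$$

The expected AUROC is $\int\mathbb E[fg]\,d\theta$. For independent scores it is $\int\mathbb Ef\,\mathbb Eg\,d\theta$. The Poincaré inequality and the chain rule give

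$$\int\operatorname{Var}f\,d\theta\le\frac{K^2\|\phi_\tau'\|_2^2}{|O|}=\frac{K^2}{4\sqrt\pi\,\tau^3|O|},\qquad\int\operatorname{Var}g\,d\theta\le\frac{K^2\|\phi_\tau\|_2^2}{|J|}=\frac{K^2}{2\sqrt\pi\,\tau|J|}.$$

By Cauchy–Schwarz, the difference $\int\operatorname{Cov}(f,g)\,d\theta$ is at most $K^2/\big(\sqrt{8\pi}\,\tau^2\sqrt{|O||J|}\big)$ in absolute value, and $\sqrt{8\pi}>5$. □
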